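# Denominators of bounded degree in Hilbert's 17th problem for positive definite forms

Claude

*Autonomous unpublished manuscript*

## Abstract

By Artin's theorem, a positive semidefinite (p.s.d.) form is a finite sum of squares of rational functions. The known bounds on the degrees of the denominators grow with the degree of the form and with the number of variables.

We show that for positive definite forms there is an absolute bound, provided that each term may have its own denominator and the number of terms is unrestricted. Denominators of degree 8 always suffice. For forms in three to nine variables, the least degree that always suffices is exactly 4. The same upper bounds hold for matrix forms that are positive definite on a set given by inequalities, which yields a version of Putinar's theorem with uniform degrees. Definiteness cannot be dropped: for p.s.d. ternary forms of degree $2m$, the degree needed in the worst case lies between $\lfloor m/3\rfloor$ and $10m$.

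**Keywords:** Hilbert's 17th problem; Ternary forms; Degree bounds; Semidefinite programming

## 1. Introduction

A standard way to certify that a polynomial is nonnegative is to write it as a sum of squares (s.o.s.). Hilbert's 17th problem asked whether every p.s.d. form $p$ of degree $2m$ in $n$ variables can be written as

$$p=\sum_{j=1}^N \frac{q_j^2}{r_j^2},\tag{1}$$

where $q_j$ and $r_j$ are forms with $\deg q_j=m+\deg r_j$. Artin [1] proved that it can. His proof does not say how large the denominators have to be.

The general upper bound of Lombardi, Perrucci and Roy [12] is a tower of five exponentials. For ternary forms, Hilbert's argument [9] gives denominators of degree $O(m^2)$. De Klerk and Pasechnik [7] turned that argument into a sequence of linear matrix inequalities (LMIs), and suggested that $O(m^2)$ is close to optimal for the denominators in (1). Blekherman, Sinn, Smith and Velasco [4] have since sharpened Hilbert's bound.

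For positive definite $p$, Reznick [14] showed that a power of

$$\rho=x_1^2+\dots+x_n^2$$

can serve as the denominator. The exponent depends on the minimum of $p$ on the unit sphere, and this dependence cannot be removed [15].

There are also lower bounds, linear in $n$ for quartics [3] and linear in $m$ for ternary forms [5]. They concern the degree of a single nonzero s.o.s. $\sigma$ for which $\sigma p$ is a s.o.s. The forms with such a multiplier of a given degree make up a closed set, so these bounds apply to some positive definite forms as well.

In (1), however, the denominators need not be equal, and poles may cancel between different terms. This changes the answer.

**Theorem 1.** *Every positive definite form $p$, of any degree and in any number $n$ of variables, has a decomposition (1) in which each $r_j$ is positive definite of degree at most 8. If $n\le 9$, degree 4 suffices. If $p$ has rational coefficients, the $q_j$ and $r_j$ can be taken rational.*

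*For every $n\ge3$, some positive definite form has no decomposition (1) with all $\deg r_j\le3$.*

**Remark 1.** The number $N$ of terms depends on $p$. In general it cannot be bounded in terms of $n$ and $m$ (see Section 4). Theorem 1 gives no bound on a common denominator.

The upper bounds are a special case of a result with constraints. Let $S$ be the unit sphere of $\mathbb R^n$. Put $\delta=4$ if $n\le9$, and $\delta=8$ otherwise.

**Theorem 2.** *Let $g_1,\dots,g_l$ be forms of even degrees at most $2m$, and let $P$ be a symmetric matrix of forms of degree $2m$. Suppose that $P$ is positive definite at each point of $\{x\in S: g_1(x)\ge0,\dots,g_l(x)\ge0\}$. Then $P$ is a finite sum of terms*

$$g\,\frac{vv^T}{r^2},\qquad g\in\{1,g_1,\dots,g_l\},\tag{2}$$

*each homogeneous of degree $2m$, where $v$ is a vector of forms and $r$ is a positive definite form of degree at most $\delta$.*

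We derive two consequences at once. The first should be compared with Putinar's theorem [13], where the squares are polynomial and their degrees admit no uniform bound (cf. [17]).

**Corollary 1.** *Let $f,g_1,\dots,g_l$ be polynomials in $y$ of degree at most $2m$, with $g_1=R^2-|y|^2$. If $f>0$ wherever all $g_i\ge0$, then $f=\sigma_0+\sum_i\sigma_ig_i$. Here each $\sigma_i$ is a finite sum of squares $q^2/r^2$ with $\deg q\le m+8$, $\deg r\le8$ and $r>0$ everywhere.*

**Proof.** Homogenize $g_1$ in degree 2 and the other polynomials in degree $2m$. The constraint $g_1\ge0$ excludes the points at infinity, so Theorem 2 applies. $\square$

The second consequence certifies an exact minimum.

**Corollary 2.** *Suppose that a form $p$ of degree $2m\ge4$ attains its minimum $\lambda$ on $S$ at only one pair $\pm\xi$, and that the Hessian of $p|_S$ is positive definite there. Then $p-\lambda\rho^m$ has a decomposition (1) with all $\deg r_j\le\delta$.*

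**Proof.** Rotate so that $\xi=(0,\dots,0,1)$, and put $y=(x_1,\dots,x_{n-1})^T$. Then $p-\lambda\rho^m=y^TAy$ for a symmetric matrix $A$ of forms with $A(\xi)\succ0$.

Consider the compact set of pairs of unit vectors $(x,v)$ with $v^TA(x)v\le0$. On this set $y$ is not a multiple of $v$, so $|y|^2-\langle y,v\rangle^2>0$. Hence

$$P=A+M\rho^{m-2}(|y|^2I-yy^T)$$

is positive definite on $S$ for large $M$. Apply Theorem 2 to $P$, and note that $y^TPy=y^TAy$. $\square$

When there are many real zeros, no absolute bound holds. For ternary forms we determine the order of growth.

**Theorem 3.** *Every p.s.d. ternary form of degree $2m$ has a decomposition (1) with all $\deg r_j\le10m$. For each $m$ there is a nonzero p.s.d. ternary form of degree $2m$ such that every nonzero term of every decomposition (1) has $\deg r_j\ge\lfloor m/3\rfloor$.*

The proof of Theorem 2 starts from the kernel method of [14,8], which writes a positive form as an integral of kernels peaked at points of the sphere. Rational kernels of fixed degree can be peaked as sharply as we like. The difficulty is to replace the integral by a finite sum in which all poles cancel exactly.

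We do this by duality. We show that a functional that is nonnegative on squares whose denominators have two factors depends analytically on those factors. The model for this step is Hindmarsh's theorem [10], which deduces analyticity of a function of one complex variable from the positivity of its $3\times3$ Pick matrices.

Section 3 proves Theorem 2 and the rationality claim of Theorem 1. Section 4 proves Theorem 3 and the last claim of Theorem 1.

## 2. Preliminaries

### 2.1. Forms and kernels

We may assume $n\ge2$ and $m\ge1$. Let $H_d$ be the space of real forms of degree $d$, normed by the maximum on $S$. In Sections 2 and 3 we identify forms, and quotients of forms, with their restrictions to $S$. Thus $\rho=1$ and $H_{2j}\subset H_{2j+2}$. The union $\mathcal H$ of the $H_{2j}$ is the space of even polynomial functions on $S$. Recall that the rational points are dense in $S$.

Let $\Omega=\mathbb C\setminus[1,\infty)$. For $c\in\mathbb R^n$ with $|c|<1$, $z\in\Omega$ and $\theta\in S$, define the positive definite real forms

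$$Q_c=\rho-\langle x,c\rangle^2,\qquad B_{z,\theta}=\bigl|\rho-z\langle x,\theta\rangle^2\bigr|^2 .$$

The *admissible denominators* are:

- the quartics $Q_cQ_{c'}$, with $c$ and $c'$ rational;
- if $\delta=8$, also the octics $B_{z,\theta}B_{z',\theta}$, with $\theta$ rational and $z,z'\in\Omega\cap\mathbb Q(i)$.

We call a family of admissible denominators *confined* if $c,c'$ stay in a compact subset of the open unit ball and $z,z'$ stay in a compact subset of $\Omega$.

Let $d\theta$ be the uniform probability measure on $S$. For a continuous function $\kappa$ on $[0,1]$, put

$$(K_\kappa w)(x)=\int_S\kappa(\langle x,\theta\rangle^2)\,w(\theta)\,d\theta .$$

By the Funk–Hecke formula (see [8]), $K_\kappa$ acts as a scalar on each space of spherical harmonics. In particular, it maps each $H_{2L}$ to itself, and $K_\kappa1$ is a constant.

The *admissible kernels* are

$$\kappa(s)=\frac1{(1-zs)^2(1-z's)^2}\quad\text{if }\delta=4,\qquad \kappa(s)=\frac1{|1-zs|^2}\quad\text{if }\delta=8.\tag{3}$$

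In the first case, $z$ and $z'$ are distinct squares of rational numbers in $(0,1)$. In the second, $z\in\mathbb Q(i)$ is not real.

**Lemma 1.** *For every $L$ there are admissible kernels for which $K_\kappa/K_\kappa1$ is arbitrarily close to the identity on $H_{2L}$.*

**Proof.** The functions in the unit ball of $H_{2L}$ are even and equicontinuous. So it suffices, for each $\eta\in(0,1)$, to find admissible kernels that remain bounded on $[0,1-\eta]$ while $K_\kappa1\to\infty$.

If $n\le9$, let $z,z'\to1$ in (3). Then $\kappa\le\eta^{-4}$ on $[0,1-\eta]$. By Fatou's lemma $K_\kappa1\to\infty$, because $\int_0^{\pi/2}\sin^{n-10}\varphi\,d\varphi=\infty$.

If $n>9$, fix a rational $s_0\in(1-\eta,1)$. Take $1/z=s_0+i\beta$ with $\beta$ rational, and let $\beta\to0$. Then

$$\kappa(s)=\frac{s_0^2+\beta^2}{(s-s_0)^2+\beta^2}$$

remains bounded on $[0,1-\eta]$. Its integral tends to infinity, since $\langle x,\theta\rangle^2$ has a positive continuous density near $s_0$. $\square$

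### 2.2. Linear matrix inequalities

Let $W$ be the real vector space spanned by the functions $h/r^2$, with $r$ admissible and $h\in H_{2m+2\deg r}$. It contains $H_{2m}$. Let $\mathcal C$ be the cone of finite sums of terms (2) with $r$ admissible. It lies in the space of symmetric matrices over $W$ of the same order as $P$.

For a fixed finite set of denominators, finding such a sum is an LMI problem. In the setting of Theorem 1 it reads

$$p=\sum_r\frac{X_r^TG_rX_r}{r^2},\qquad G_r\succeq0,\tag{4}$$

where $X_r$ is the vector of monomials of degree $m+\deg r$. After clearing denominators, the equation is linear in the Gram matrices $G_r$.

**Lemma 2.** *For each confined family there is a constant $M$ such that*

$$M\|A\|\,I\pm A/r^2\in\mathcal C$$

*for every $r$ in the family and every symmetric matrix $A$ over $H_{2m+2\deg r}$. Here $\|A\|$ is the largest norm of an entry.*

**Proof.** The quadratic form $Q_c-(1-|c|^2)\rho$ is a s.o.s.

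Next, put $a=\langle x,\theta\rangle^2$ and $b=\rho-a$, both of which are s.o.s. Let $\varepsilon=\min_{0\le s\le1}|1-zs|^2$. Then $B_{z,\theta}-\varepsilon\rho^2$ is a quadratic form in $a,b$ that is nonnegative for $a,b\ge0$. It is therefore a square plus a nonnegative multiple of $ab$, and so it is a s.o.s.

Multiplying these representations shows that

$$r^2-\eta\rho^{\deg r}\ \text{ is a s.o.s.},\tag{5}$$

with one $\eta>0$ for the whole family.

The matrix form $\rho^{m+\deg r}I$ has a positive definite diagonal Gram matrix. Hence $M_0\|A\|\rho^{m+\deg r}I\pm A$ is a sum of matrices $vv^T$, where $M_0$ does not depend on $A$ or $r$. Add $\eta^{-1}M_0\|A\|\rho^mI$ times the form (5), and divide by $r^2$. $\square$

Call a linear functional $\tau$ on $W$ *locally bounded* if, for each confined family, $|\tau(h/r^2)|\le M\|h\|$ for some constant $M$. We extend real functionals complex linearly when needed.

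## 3. Functionals and products of two forms

A locally bounded functional is not assumed to be continuous on $W$ for the maximum norm. We show that it nevertheless commutes with certain derivatives and integrals. In Lemmas 3–5, $\tau$ is a locally bounded functional on $W$.

Write $Q=Q_c$ and $Q'=Q_{c'}$. The argument rests on the identities

$$\frac1{Q^2}-\frac1{Q'^2}=\frac{Q'^2-Q^2}{(QQ')^2},\qquad
\frac1{Q'}=\frac1Q+\frac{Q-Q'}{Q^2}+\frac{(Q-Q')^2Q'}{(QQ')^2}.\tag{6}$$

Let $h\in H_{2m+4}$. By the first identity, $c\mapsto\tau(h/Q_c^2)$ is Lipschitz on the rational points of each compact subset of the open unit ball. It therefore extends continuously to the whole open ball, and we keep the same notation for the extension. For each $c$, the extension is linear in $h$. This also defines $\tau(h/Q_c)=\tau(hQ_c/Q_c^2)$ for $h\in H_{2m+2}$.

Put $t=\langle x,c\rangle$ and $\partial_i=\partial/\partial c_i$.

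**Lemma 3.** *For $h\in H_{2m+2}$, the function $\tau(h/Q_c)$ is continuously differentiable for $|c|<1$, and*

$$\partial_i\,\tau(h/Q_c)=\tau(2hx_it/Q_c^2).$$

**Proof.** The second identity in (6) gives

$$\tau(h/Q')=\tau(h/Q)+\tau\bigl(h(Q-Q')/Q^2\bigr)+O(|c-c'|^2),$$

uniformly on compact sets. This holds for rational $c,c'$, and hence for all $c,c'$ by continuity. Finally, $Q-Q'=2t\langle x,c'-c\rangle+O(|c-c'|^2)$ in $H_2$. $\square$

For $p\in H_{2m}$, put $F_p(c)=\tau(p/Q_c)$.

**Lemma 4.** *Each $F_p$ is real analytic for $|c|<1$. There is a linear functional $u$ on $\mathcal H$, equal to $\tau$ on $H_{2m}$, such that*

$$F_p(c)=\sum_{j\ge0}u\bigl(p\,\langle x,c\rangle^{2j}\bigr)\tag{7}$$

*for every $p\in H_{2m}$, uniformly for $c$ near $0$.*

**Proof.** Let $E=\sum_ic_i\partial_i$, and let $V$ be the vector field with components $V_i(c)=\tau(px_it/Q_c)$. On $S$ we have $\sum x_i^2=1$ and $Q_c=1-t^2$. So Lemma 3 gives

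$$\operatorname{div}V=\tau\Bigl(\frac{p(1+t^2)}{Q_c^2}\Bigr)=(E+1)F_p,\qquad
(E+1)V_i=\tau\Bigl(\frac{2px_it}{Q_c^2}\Bigr)=\partial_iF_p .$$

Take the divergence of the second equation, using $\partial_iE=(E+1)\partial_i$. In the sense of distributions,

$$\Delta F_p=(E+2)(E+1)F_p.\tag{8}$$

The principal symbol of this equation is $|\zeta|^2-\langle c,\zeta\rangle^2$, so it is elliptic for $|c|<1$. Every distribution solution of a homogeneous linear elliptic equation with analytic coefficients is analytic [11, Section 7.5]. Thus $F_p$ is analytic. It is also even in $c$.

By Lemma 3,

$$\partial_iF_{x_kq}=\partial_kF_{x_iq}\qquad\text{for all }q\in H_{2m-1}.$$

So an index of differentiation may be exchanged with a variable of $p$. For $|\alpha|=2j$ and $|\beta|=2m$, it follows that $\partial^\alpha F_{x^\beta}(0)$ depends only on $\alpha+\beta$. We can therefore define a functional $u_j$ on the forms of degree $2m+2j$ by

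$$u_j(x^{\alpha+\beta})=\partial^\alpha F_{x^\beta}(0)/(2j)!\,.$$

The Taylor term of $F_p$ of degree $2j$ is then $u_j(pt^{2j})$.

Comparing the terms of degree $2j$ in (8) gives $u_{j+1}(\rho\,pt^{2j})=u_j(pt^{2j})$. The forms $pt^{2j}$ span $H_{2m+2j}$ as $p$ and $c$ vary. Hence the $u_j$ fit together into one functional $u$ on $\mathcal H$, and (7) follows. Finally, $u(p)=F_p(0)=\tau(p)$. $\square$

**Lemma 5.** *Let $\kappa$ be an admissible kernel and $p\in H_{2m}$. The function $\theta\mapsto\tau\bigl(p\,\kappa(\langle x,\theta\rangle^2)\bigr)$ extends continuously from the rational points to all of $S$. For every $w\in\mathcal H$,*

$$\int_S w(\theta)\,\tau\bigl(p\,\kappa(\langle x,\theta\rangle^2)\bigr)\,d\theta=u(p\,K_\kappa w).\tag{9}$$

**Proof.** We first treat $\kappa_z(s)=1/(1-zs)$. We claim that

$$\int_Sw(\theta)F_p(\sqrt z\,\theta)\,d\theta=u(p\,K_{\kappa_z}w),\qquad 0<z<1.\tag{10}$$

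Let $w\in H_{2L}$. The map $z\mapsto K_{\kappa_z}w$ is holomorphic on $\Omega$, with values in the finite-dimensional space $H_{2L}\otimes\mathbb C$. Near $0$ it equals $\sum_jz^jK_{s^j}w$. Integrating (7) term by term therefore proves (10) for small $z$. Both sides are real analytic on $(0,1)$, by Lemma 4, so (10) holds throughout.

Suppose that $\delta=4$. When $\sqrt z$ is rational, (10) is the assertion of the lemma for $\kappa_z$. Differentiating (10) in $z$ and using Lemma 3 gives the assertion for $s/(1-zs)^2$. By partial fractions, the first kernel in (3) is a linear combination of functions of these two kinds.

Suppose now that $\delta=8$. For rational $\theta$ and $z\in\Omega\cap\mathbb Q(i)$, put

$$\Phi_\theta(z)=\tau\bigl(p/(1-zs)\bigr),\qquad s=\langle x,\theta\rangle^2.$$

Use (6) with $Q=1-zs$ and $Q'=1-z's$. If $a$ is a polynomial of degree at most 4, then

$$\frac{p\,a(s)}{(QQ')^2}=\frac{p\,a(s)\,(\overline{QQ'})^2}{(B_{z,\theta}B_{z',\theta})^2},$$

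and the numerator on the right lies in $H_{2m+16}\otimes\mathbb C$. So local boundedness applies as before. It shows that $\Phi_\theta(z)$ and $\tau(ps/Q^2)$ extend continuously to $z\in\Omega$, and that

$$\Phi_\theta(z')=\Phi_\theta(z)+(z'-z)\,\tau(ps/Q^2)+O(|z'-z|^2).$$

Hence $\Phi_\theta$ is holomorphic on $\Omega$. It is bounded on compact subsets of $\Omega$, uniformly in $\theta$.

For $0<z<1$ we have $\Phi_\theta(z)=F_p(\sqrt z\,\theta)$, and the right side is continuous in $\theta\in S$. By Vitali's convergence theorem, $\Phi_\theta(z)$ extends to a continuous function on $S\times\Omega$ that is holomorphic in $z$. By (10) and the identity theorem,

$$\int_Sw(\theta)\Phi_\theta(z)\,d\theta=u(p\,K_{\kappa_z}w)\qquad\text{for all }z\in\Omega.$$

The second kernel in (3) is a linear combination of $\kappa_z$ and $\kappa_{\bar z}$. $\square$

**Proof of Theorem 2.** Suppose that $P\notin\mathcal C$. By Lemma 2, $I$ lies in the algebraic interior of $\mathcal C$. A convex set with nonempty algebraic interior can be separated by a hyperplane from any point outside it [2, Chapter III]. So there is a linear functional $\tau$ on the symmetric matrices over $W$ with

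$$\tau\ge0\ \text{on }\mathcal C,\qquad \tau(I)=1,\qquad\tau(P)\le0.$$

Write $\tau(A)=\sum_{a\le b}\tau_{ab}(A_{ab})$. Each $\tau_{ab}$ is locally bounded, by Lemma 2. Let $u_{ab}$ be the functional given by Lemma 4, and put $u(A)=\sum_{a\le b}u_{ab}(A_{ab})$.

Choose $\varepsilon>0$ so that $P-\varepsilon I$ still satisfies the hypothesis of the theorem. By compactness, for large $M$,

$$P-\varepsilon I+M\sum_{i=1}^l\max(0,-g_i)^2\,I\succ0\quad\text{on }S.$$

Approximate each $M\max(0,-g_i)$ uniformly by a strictly positive $w_i\in\mathcal H$. Put $A_i=w_iI$ for $i\ge1$, put $g_0=1$, and define $A_0$ by

$$P-\varepsilon I=\sum_{i=0}^lg_iA_i.\tag{11}$$

If the approximations are close enough, all the $A_i$ are positive definite on $S$. Their entries lie in some $H_{2L}$. The size of $L$ will not affect the denominators.

By Lemma 1, there is an admissible $\kappa$ such that $K_\kappa$ is invertible on $H_{2L}$ and all the matrices $U_i=K_\kappa^{-1}A_i$ are positive definite on $S$. Here $K_\kappa^{-1}$ acts entry by entry.

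For rational $\theta$, the function $\kappa(\langle x,\theta\rangle^2)$ is a sum of at most two squares with an admissible denominator. If $\delta=4$, it is the square of $1/(Q_cQ_{c'})$ with $c=\sqrt z\,\theta$ and $c'=\sqrt{z'}\,\theta$. If $\delta=8$, use the real and imaginary parts of $1/(1-z\langle x,\theta\rangle^2)$, with denominator $B_{z,\theta}B_{0,\theta}$. Powers of $\rho$ are s.o.s., so they can be used to adjust degrees. Thus

$$g_i\,\kappa(\langle x,\theta\rangle^2)\,U_i(\theta)\in\mathcal C .$$

The value of $\tau$ on this matrix is nonnegative for rational $\theta$. Its continuous extension is therefore nonnegative on $S$. Applying (9) to each entry gives

$$0\le\int_S\tau\bigl(g_i\,\kappa(\langle x,\theta\rangle^2)\,U_i(\theta)\bigr)\,d\theta=u(g_iK_\kappa U_i)=u(g_iA_i).$$

Summing over $i$ and using (11), we obtain $0\le u(P-\varepsilon I)=\tau(P)-\varepsilon$. This contradicts $\tau(P)\le0$. $\square$

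Taking $l=0$ and $P=p$ proves the upper bounds in Theorem 1.

For the rationality claim, apply the result to $p-\varepsilon\rho^m$ with $\varepsilon>0$ small. Then distribute $\varepsilon\rho^m$ equally among the denominators that occur. By (5), each $\rho^mr^2$ has a positive definite Gram matrix. Hence (4) has a solution with all $G_r\succ0$.

If $p$ is rational, the equations in (4) are rational, so there is a rational solution with all $G_r\succ0$. Diagonalize each $G_r$ over $\mathbb Q$, and write each diagonal entry as a sum of four rational squares. This gives (1) over $\mathbb Q$.

The same argument shows that the following procedure terminates.

**Algorithm 1.** Decomposition with denominators of degree at most $\delta$

```
INPUT: a positive definite form p
enumerate the admissible denominators as r_1, r_2, ...
k := 1
while the LMI (4) for r_1, ..., r_k has no positive definite solution do
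    k := k + 1
end while
factor the Gram matrices G_r of such a solution
OUTPUT: the resulting decomposition (1)
```

The number of blocks grows during the loop, but their order stays bounded. For ternary forms every block has order $\binom{m+6}{2}$.

## 4. Forms with real zeros

We begin with the lower bound in Theorem 3. It uses the Chebyshev substitution of Choi, Lam and Reznick [6].

Robinson's p.s.d. ternary sextic $R$ (see [6]) vanishes at the ten projective points

$$(1,\pm1,\pm1),\quad(1,\pm1,0),\quad(1,0,\pm1),\quad(0,1,\pm1).$$

No nonzero cubic vanishes at all of them. Indeed, a cubic through the eight points with $z\ne0$ has the form $\alpha x(x^2-z^2)+\beta y(y^2-z^2)$, and the other two points force $\alpha=\beta=0$.

Change coordinates so that the ten zeros are of the form $(a,b,1)$ with $|a|,|b|<1$. We may assume that $e=\lfloor m/3\rfloor\ge1$. With $T_e$ the Chebyshev polynomial of degree $e$, put

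$$p_0=z^{2m}R\bigl(T_e(x/z),T_e(y/z),1\bigr).$$

This is a nonzero p.s.d. form of degree $2m$.

**Lemma 6.** *In every decomposition (1) of $p_0$, each nonzero term has $\deg r_j\ge e$.*

**Proof.** We have $q_j^2\le p_0r_j^2$ on $\mathbb R^3$. So $q_j$ is divisible by $z^{m-3e}$ and vanishes at all real zeros of $p_0$. In particular, $q(x,y)=q_j(x,y,1)$ has degree at most $3e+\deg r_j$.

Write

$$q=\sum_{0\le i,k<e}x^iy^k\,a_{ik}\bigl(T_e(x),T_e(y)\bigr).$$

Comparing leading monomials shows that $e\deg a_{ik}\le\deg q$.

For each of the ten zeros $(a,b,1)$, the equations $T_e(x)=a$ and $T_e(y)=b$ define a real $e\times e$ grid on which $q$ vanishes. Hence every $a_{ik}$ vanishes at all ten points. Some $a_{ik}$ is nonzero, and it must have degree at least 4. Thus $4e\le\deg q\le3e+\deg r_j$. $\square$

**Proof of the last claim of Theorem 1.** Consider a decomposition (1) in lowest terms with all $\deg r_j\le3$. An irreducible factor of $r_j$ that changes sign has Zariski dense real zeros. Since $q_j^2\le pr_j^2$, such a factor would divide $q_j$. So there are no such factors, and each $r_j$ is a constant or an irreducible quadric.

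Collect the terms with the same quadric $r$, up to scalars. Their sum $f$ equals $p$ minus the remaining terms, so it has no pole along $r$ and is a form. Hence $p$ lies in the convex hull of

$$\mathcal F=\{f\in H_{2m}: r^2f\text{ is a s.o.s. for some nonzero }r\in H_2\}.$$

Normalizing $\|r\|=1$ shows that $\mathcal F$ is a closed cone. It consists of p.s.d. forms, so its section by $\int_Sf=1$ is compact. Its convex hull is therefore closed.

Take $m=9$, and suppose that this convex hull contains all positive definite forms. Then it also contains $p_0(x_1,x_2,x_3)$. Substitute general linear forms in $x_1,x_2,x_3$ for the other variables. We obtain a ternary decomposition of $p_0$ with quadratic denominators, which contradicts Lemma 6. $\square$

Lemma 6 also justifies Remark 1. Let $\lfloor m/3\rfloor>8$. Suppose that the ternary forms $p_0+\varepsilon\rho^m$ had decompositions with $\deg r_j\le8$ and bounded $N$ as $\varepsilon\to0$. After normalizing $\|r_j\|=1$, the $q_j$ stay bounded. A convergent subsequence would then give a decomposition of $p_0$ that Lemma 6 excludes.

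For the upper bound in Theorem 3, we need a multiplier without real zeros. We use two published results about a nonzero p.s.d. ternary form $f$ of degree $2m$.

- (Hilbert [9]; see [7].) If $m\le2$, then $f$ is a s.o.s. If $m\ge3$, then $fq_0=g_1^2+g_2^2+g_3^2$ for some nonzero p.s.d. form $q_0$ of degree $2m-4$.
- (Scheiderer [16].) The form $\rho^kf$ is a s.o.s. for all large $k$.

**Lemma 7.** *Let $f$ be an irreducible p.s.d. ternary form of degree $2m\ge6$. There is a positive definite form $q$ of degree $10m-8$ such that $fq$ is a s.o.s.*

**Proof.** Take Hilbert's identity, numbered so that $g=g_1\ne0$. Since $\deg g=2m-2$, the forms $f$ and $g$ are coprime.

The ideal $J=(f^2,fg,g^2)$ has a Hilbert–Burch resolution with two syzygies, of degrees $6m-2$ and $6m-4$. So $\mathbb R[x,y,z]/J$ is Cohen–Macaulay of dimension one, and its Hilbert function is constant from degree $d=6m-4$ on.

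Choose a real linear form $\ell$ that vanishes at no common projective zero of $f$ and $g$. Multiplication by $\ell$ is injective modulo $J$. It is therefore bijective from degree $j$ to degree $j+1$ for every $j\ge d$.

Write $\rho^kf=\sum_ia_i^2$, with $\nu=k+m-d\ge0$. Choose forms $b_i$ of degree $d$, and $q_1$ of degree $2d-2m\ge d$, such that

$$\ell^\nu b_i\equiv a_i,\qquad \ell^{2\nu}q_1\equiv\rho^k\pmod J.$$

Cancelling $\ell^{2\nu}$ modulo $J$ gives

$$fq_1=\sum_ib_i^2+\alpha f^2+\beta fg+\gamma g^2$$

for some forms $\alpha,\beta,\gamma$.

At a zero of $f$ on $S$, the form $g$ also vanishes. So $\ell^{2\nu}q_1=\rho^k>0$ there. By compactness,

$$q=q_1+M\bigl(\rho^{d-2m}f+\rho^{d-2m+2}q_0\bigr)$$

is positive definite for large $M$. Its degree is $10m-8$.

The product $fq$ is a s.o.s. plus

$$\alpha f^2+\beta fg+\gamma g^2+M\rho^{d-2m}f^2+M\rho^{d-2m+2}g^2 .$$

This expression is a quadratic form in the monomial multiples of $f$ and $g$ of degree $d$. Its matrix is positive definite for large $M$, so it too is a s.o.s. $\square$

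**Proof of Theorem 3.** The lower bound is Lemma 6.

For the upper bound, write $p$ as a square times a product of irreducible p.s.d. forms. If all of these have degree at most 4, then $p$ is a s.o.s. Otherwise, multiply together the forms that Lemma 7 gives for the remaining factors. We obtain a positive definite $q$ of degree at most $10m-8$ with $pq=\sum_ia_i^2$.

By Theorem 1, $q=\sum_jb_j^2/r_j^2$ with $\deg r_j\le4$. Hence

$$p=\sum_{i,j}\Bigl(\frac{a_ib_j}{q\,r_j}\Bigr)^2 .\qquad\square$$

## 5. Discussion

For ternary forms, the degree of the individual denominators in (1) is now known exactly in the definite case, and up to a constant factor in general. It is 4 for positive definite forms and of order $m$ for p.s.d. forms. The quadratic bound in [7] comes from iterating Hilbert's step. With Theorem 1, one step for each irreducible factor is enough.

The price is paid in the number of terms. Our proof uses separation in an infinite-dimensional space, and it gives no upper bound on $N$ or on the running time of Algorithm 1. A quantitative version of Lemma 5, with the parameters $c$ on a finite grid, would be needed for that.

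Two questions on degrees remain. For positive definite forms in $n\ge10$ variables, we know only that the optimal bound lies between 4 and 8. For p.s.d. forms in four or more variables, our results cover those with a single nondegenerate projective zero (Corollary 2), but not arbitrary zero sets.
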